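\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\varepsilon^{*}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\out}{out}

\title{A sharp threshold for correlation clustering with good clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster $C$ is $\eps$-good if each of its vertices is incident to at most $\eps|C|$ disagreements. We determine the complexity of correlation clustering on graphs where some optimal clustering consists of $\eps$-good clusters. For $\eps\le 1/\sqrt3\approx0.577$ the problem can be solved exactly in polynomial time, and with high probability in expected time $O(n^2\log^3n)$. For every fixed $\eps\in(1/\sqrt3,1]$ it is APX-hard, and unless $\mathrm P=\mathrm{NP}$ the best polynomial-time approximation ratio is $1+\Theta(\eps-1/\sqrt3)$. The exact algorithm also has a guarantee on arbitrary graphs. For every fixed $\eps<1/\sqrt3$, it exceeds the cost of an optimal clustering by at most a constant times the number of disagreements at the vertices where that clustering fails to be $\eps$-good.
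\end{abstract}

\section{Introduction}
In correlation clustering we are given an unweighted graph $G=(V,E)$ whose edges mark the pairs of similar objects, and we must partition $V$ into any number of clusters. A \emph{disagreement} is an edge between two clusters or a non-adjacent pair inside one. The cost of a clustering is its number of disagreements, and $\opt$ is the minimum cost.

Many algorithms for this problem give special treatment to clusters that resemble isolated cliques. Following Lolck, Thorup and Yan \cite{LTY26}, call a cluster $C$ \emph{$\eps$-good} if each of its vertices is incident to at most $\eps|C|$ disagreements. Call a clustering $\eps$-good if all of its clusters are. Existing algorithms take $\eps$ to be a small constant and use good clusters as a step towards an approximation. We ask how much good clusters are really worth: how noisy can the clusters of an optimal solution be before the problem becomes hard?

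\subsection{Prior work}
Bansal, Blum and Chawla \cite{BBC04} introduced the problem and gave a constant approximation. Charikar, Guruswami and Wirth \cite{CGW05} gave a deterministic $4$-approximation and proved APX-hardness. Ailon, Charikar and Newman \cite{ACN08} showed that the linear-time pivot algorithm has ratio $3$. Rounding of linear programs then led to the ratios $2.06$ \cite{CMSY15}, about $1.994$ \cite{CLN22}, about $1.485$ \cite{CCL24} and $1.387$ \cite{GS26}. Very recently, Azizeddin and Kipouridis \cite{AK26} obtained $4/3-10^{-63}$.

Good clusters appear as the atoms of the parallel and sublinear algorithms in \cite{CLM21,AW22}. Cao et al.\ \cite{CCL25} showed that an optimal clustering does not split an $\eps$-good cluster when $\eps<1/6$. Lolck, Thorup and Yan \cite{LTY26} used this to remove a cluster around it at ratio $2+O(\eps)$. They also showed that a pivot step beats ratio $3$ when no good cluster is left, and so obtained a $2.9991$-approximation in time $O(m\log n)$. Their experiments are nearly optimal at low noise, which no worst-case ratio explains.

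Nearly optimal solutions are known under assumptions of other kinds. Mathieu and Schudy \cite{MS10} assume semi-random noise. Abu-Khzam \cite{Abu17} solves the variant where each vertex may gain at most $a$ edges and lose at most $d$, and all clusters have more than $2(a+d)$ vertices. Such clusters are better than $1/2$-good, and the bounds $a,d$ do not grow with the cluster. Without a size condition, the problem is NP-hard for a bounded number of disagreements per vertex \cite{KU12}.

The result closest in method concerns another problem. Extending work of Caprara and Rizzi \cite{CR02}, McKay and Manlove \cite{MM24} showed that packing vertex-disjoint $r$-cliques, for fixed $r\ge3$, is polynomial when the maximum degree is below $5r/3-1$ and APX-hard otherwise. Their algorithm uses that the intersection graph of the cliques is claw-free, and we use the same idea. Our clusters, however, need not be cliques, have arbitrary sizes, and can be exponentially many.

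\subsection{Technical Overview}
Let $\es=1/\sqrt3$. Our main result is that the problem becomes hard exactly at $\es$.

\begin{theorem}\label{thm:main}
There are absolute constants $\kappa_1,\kappa_2>0$ for which the following holds. Fix $\eps\in[0,1]$, and consider correlation clustering on graphs that have an $\eps$-good optimal clustering.
\begin{itemize}
\item If $\eps\le\es$, an optimal clustering can be found in deterministic polynomial time. It can also be found with probability at least $1-n^{-2}$ in expected time $O(n^2\log^3n)$.
\item If $\eps>\es$, the ratio $1+\kappa_1(\eps-\es)$ can be achieved in polynomial time, while achieving the ratio $1+\kappa_2(\eps-\es)$ is NP-hard.
\end{itemize}
\end{theorem}

The disagreements may be placed adversarially, and nothing is assumed about the number or the sizes of the clusters. The constant in the $O$-notation and the exponent of the deterministic running time are very large, so we do not claim that the algorithms are practical.

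In this range of $\eps$ we cannot simply remove good clusters as we find them. On a path with an even number of vertices every edge is a $1/2$-good cluster, but only the perfect matching is optimal. Algorithm~\ref{alg:main} therefore lists candidates first and then chooses among them globally. In it, $N(v)$ is the closed neighbourhood of $v$, and the \emph{gain} of a set is its number of edges minus its number of non-adjacent pairs.

\begin{algorithm}[H]
\caption{Packing good clusters}\label{alg:main}
\begin{algorithmic}[1]
\State $\cL\gets$ a list of candidate clusters (Section~\ref{sec:locate})
\For{$K\in\cL$}
 \While{some $v\in K$ has $|N(v)\triangle K|>\es|K|$}
  \State Remove $v$ from $K$
 \EndWhile
\EndFor
\State $\cF\gets\{K\in\cL : K\ne\emptyset\text{ and no }D\in\cL\text{ has }0<|K\cap D|\le|K|/3\}$
\State Choose pairwise disjoint sets of $\cF$ with maximum total gain (Section~\ref{sec:choose})
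\State \Return the chosen sets, with all other vertices as singletons
\end{algorithmic}
\end{algorithm}

The threshold comes from one inequality. In an optimal cluster every cut has density at least $1/2$. If the cluster is also $\es$-good, we deduce that any $\es$-good set meeting it contains \emph{more than a third} of it. So optimal clusters pass the test that defines $\cF$. On the other hand, no set of $\cF$ can meet three disjoint sets of $\cF$. Choosing among them is thus an independent set problem in a claw-free graph, which generalises matching and can be solved exactly.

The argument tolerates vertices that break the promise. Say that $v$ is an \emph{$\eps$-outlier} of a clustering $\cC$ if it is incident to more than $\eps|C|$ disagreements, where $C$ is its cluster. Let $\out_\eps(\cC)$ be the sum, over the $\eps$-outliers, of their numbers of disagreements.

\begin{theorem}\label{thm:robust}
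Let $G$ be any graph, $\cC^*$ an optimal clustering, and $1/2\le\eps<\es$. Algorithm~\ref{alg:main} runs in expected time $O(n^2\log^3n)$, and with probability at least $1-n^{-2}$ its cost is at most
\[
\opt+\frac{120}{\es-\eps}\,\out_\eps(\cC^*).
\]
A deterministic polynomial-time version always achieves this cost.
\end{theorem}

The algorithm does not need to know $\eps$. Smaller values of $\eps$ are covered too, since $\out_\eps\ge\out_{1/2}$ for $\eps<1/2$.

Just above $\es$ claws appear. We show that they have essentially one shape, that no other candidate meets the centre of a claw, and that the centre can be cut into three pieces cheaply.

\begin{theorem}\label{thm:above}
For every fixed $\eps\in(\es,1]$ there is a polynomial-time $(1+O(\eps-\es))$-approximation on graphs with an $\eps$-good optimal clustering.
\end{theorem}

The same shape is the gadget in the matching lower bound.

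\begin{theorem}\label{thm:hard}
For every fixed $\eps\in(\es,1]$ it is NP-hard to achieve the ratio $1+\kappa_2(\eps-\es)$ on graphs with an $\eps$-good optimal clustering. Here $\kappa_2>0$ is an absolute constant, and the maximum degree may be bounded by a function of $\eps$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cC^*$ be optimal and $\es$-good. The finitely many ratios $|N(v)\triangle C|/|C|$ with $v\in C\in\cC^*$ are rational, while $\es$ is not. Hence $\cC^*$ is $\eps'$-good for some $\eps'\in[1/2,\es)$, and Theorem~\ref{thm:robust} applies with $\out_{\eps'}(\cC^*)=0$. The second item is Theorems~\ref{thm:above} and~\ref{thm:hard}.
\end{proof}

Finally, we find the thresholds for two weaker promises. As in \cite{LTY26}, a cluster $C$ is \emph{$\eps$-good-on-average} if $\sum_{v\in C}|N(v)\triangle C|\le\eps|C|^2$.

\begin{theorem}\label{thm:other}
\begin{enumerate}
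\item[(a)] On graphs that have some $\eps$-good clustering, not assumed optimal, correlation clustering is solvable in polynomial time for $\eps\le1/4$ and is NP-hard for every $\eps>1/4$.
\item[(b)] On graphs that have an optimal clustering into $\eps$-good-on-average clusters, it is APX-hard for every $\eps>0$.
\end{enumerate}
\end{theorem}

The proof of (a) also raises the constant $1/6$ of \cite{CCL25} to $1/4$, which is best possible.

\subsection{Structure of the paper}
Section~\ref{sec:prelim} fixes notation and states the results we cite. Section~\ref{sec:overlap} proves the overlap inequality, Section~\ref{sec:locate} builds the list of candidates, and Section~\ref{sec:choose} proves Theorem~\ref{thm:robust}. Sections~\ref{sec:above} and~\ref{sec:hard} give the two bounds above the threshold, and Section~\ref{sec:other} treats the weaker promises.

\section{Preliminaries}\label{sec:prelim}
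The graph has $n$ vertices and $m$ edges. The set $N(v)$ contains $v$, and $d(v)=|N(v)|$. Thus $C$ is $\eps$-good if $|N(v)\triangle C|\le\eps|C|$ for all $v\in C$. Let $\sigma(u,v)=1$ for an edge $uv$ and $\sigma(u,v)=-1$ for a non-adjacent pair. For disjoint sets $A,B$, let $e(A,B)$ count the edges between them and let $\sigma(A,B)=2e(A,B)-|A||B|$. Since $\gain(C)$ is the sum of $\sigma$ over the unordered pairs in $C$, singletons have gain $0$ and
\begin{equation}\label{eq:cost}
\cost(\cC)=m-\sum_{C\in\cC}\gain(C).
\end{equation}

\begin{definition}
A set $C$ is \emph{cohesive} if $\sigma(P,C\setminus P)\ge0$ for every $P\subseteq C$.
\end{definition}

The clusters of an optimal clustering are cohesive, as otherwise splitting one would lower the cost.

The \emph{margin} of a vertex $v$ towards a set $C$ is
\[
g_C(v)=2|N(v)\cap C|-d(v)=|C|-|N(v)\triangle C|.
\]
It is positive exactly when $C$ contains more than half of $N(v)$. So if $g_C(v)>0$, then $v$ has negative margin towards every set disjoint from $C$.

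Given an optimal clustering $\cC^*$ and $\eps\in[1/2,1]$, write $\err(v)=|N(v)\triangle C|$ for $v\in C\in\cC^*$. Then $\sum_v\err(v)=2\opt$. The vertices of $C$ that are not $\eps$-outliers are its \emph{inliers}.

\begin{definition}
For $C\in\cC^*$, the \emph{exceptional set} $Z_C$ consists of the $\eps$-outliers in $C$ and the vertices $v\notin C$ with $g_C(v)\ge|C|/10$.
\end{definition}

\begin{lemma}\label{lem:exceptional}
$\sum_{C\in\cC^*}|C||Z_C|\le12\out_\eps(\cC^*)$.
\end{lemma}
\begin{proof}
An outlier $v\in C$ has $|C|\le2\err(v)$. Now let $v\in Z_C\setminus C$. Then $g_C(v)>0$, which holds for at most one $C$. The margin of $v$ towards its own cluster is negative, so $v$ is an outlier. Moreover $\err(v)\ge|N(v)\cap C|\ge g_C(v)\ge|C|/10$. Thus only outliers contribute to the sum, and each contributes at most $12\err(v)$.
\end{proof}

A graph is \emph{claw-free} if no vertex has three pairwise non-adjacent neighbours. Minty \cite{Min80}, with a correction by Nakamura and Tamura \cite{NT01}, solved weighted independent set on these graphs in polynomial time. We use the following time bound, and two hardness results.

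\begin{theorem}[\cite{NS21}]\label{thm:claw}
A maximum weight independent set in a claw-free graph with $N$ vertices can be found in time $O(N^2\log N)$.
\end{theorem}

\begin{theorem}[\cite{Pet94}]\label{thm:3dm}
There is a constant $\delta_0>0$ with the following property. Given a family $\cS$ of triples on $3r$ elements, with each element in one, two or three triples, let $\nu$ be the maximum number of pairwise disjoint triples in $\cS$. It is NP-hard to distinguish $\nu=r$ from $\nu\le(1-\delta_0)r$.
\end{theorem}

\begin{theorem}[\cite{SST04,GG06}]\label{thm:two}
It is NP-hard to find a cheapest clustering among those with at most two clusters.
\end{theorem}

\section{Overlaps between good clusters}\label{sec:overlap}
Two good sets with a common vertex both resemble its neighbourhood. This limits how large one of them can be, given their overlap. Cohesion gives a bound in the other direction.

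\begin{lemma}\label{lem:overlap}
Let $C$ be cohesive, let $D$ be $\es$-good, and let $\gamma\ge0$. If some $v\in C\cap D$ has $|N(v)\triangle C|\le(\es-\gamma)|C|$, then
\[
|C\cap D|\ge\Big(\frac13+\frac{2\gamma}{5}\Big)|C|.
\]
\end{lemma}
\begin{proof}
Let $P=C\cap D$, $p=|P|$ and $c=|C|$. We have $|C\triangle D|\le|N(v)\triangle C|+|N(v)\triangle D|$ and $|C\triangle D|=c+|D|-2p$, so
\begin{equation}\label{eq:upper}
2p\ge(1-\es+\gamma)c+(1-\es)|D|.
\end{equation}
By cohesion, the vertices of $P$ have on average at least $(c-p)/2$ neighbours in $C\setminus P$. These neighbours lie outside $D$, so
\begin{equation}\label{eq:lower}
(c-p)/2\le\es|D|.
\end{equation}
Substituting \eqref{eq:lower} into \eqref{eq:upper} and using $(1-\es)/(2\es)=(\sqrt3-1)/2$ gives
\[
\frac{3+\sqrt3}{2}\,p\ \ge\ \Big(1-\frac1{\sqrt3}+\frac{\sqrt3-1}{2}+\gamma\Big)c\ =\ \Big(\frac{3+\sqrt3}{6}+\gamma\Big)c.
\]
The claim follows since $3+\sqrt3<5$.
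\end{proof}

For $\gamma=0$, both \eqref{eq:upper} and \eqref{eq:lower} are tight when $|C|:|D|:|C\cap D|=3:\sqrt3:1$. These proportions return in Sections~\ref{sec:above} and~\ref{sec:hard}.

\section{Locating the optimal clusters}\label{sec:locate}
We cannot list all good sets. But apart from $Z_C$, the margin $g_C$ separates the members of an optimal cluster from all other vertices by $\Omega(|C|)$, so a rough estimate of $C$ determines it. We get this estimate by guessing a sample and then cleaning up. This technique is standard for dense instances \cite{AKK99,GG06,KS09} and for listing communities \cite{AGSS12,BBB13}.

Throughout the section, fix an optimal clustering $\cC^*$ and $\eps\in[0.5,0.58]$, and let $s=60000$.

\begin{algorithm}[H]
\caption{$\textsc{Guess}(u)$}\label{alg:guess}
\begin{algorithmic}[1]
\State $d\gets d(u)$; call a vertex $v$ \emph{light} if $d(v)\le4d$
\State $L\gets$ the light vertices of $N(u)$
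\State $U\gets L\cup\{v\text{ light}:|N(v)\cap L|\ge d/1000\}$
\State Choose an integer $k\in[d/2,2d]$ and $u_1,\dots,u_s\in U$ uniformly and independently
\State $K_1\gets\{v:2x(v)-d(v)\ge k/4\}$, where $x(v)=\frac ks\,|\{i:u_i\in N(v)\}|$
\State \Return $K_2=\{v:2|N(v)\cap K_1|-d(v)\ge k/4\}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:guess-time}
$\textsc{Guess}(u)$ takes time $O(d(u)^2)$ and returns a set of size $O(d(u))$.
\end{lemma}
\begin{proof}
The degrees in $L$ sum to at most $4d^2$. So we find $U$ in time $O(d^2)$, and $|U|\le4001d$. We have $\sum_vx(v)\le4dk$, and each $v\in K_1$ has $x(v)\ge k/8$ and $d(v)\le2k\le4d$. Hence $|K_1|\le32d$, and the degrees in $K_1$ sum to $O(d^2)$. Each $v\in K_2$ has $|N(v)\cap K_1|\ge k/8\ge d/16$, so $|K_2|=O(d)$. We find $K_1$ from the adjacency lists of the $u_i$, and $K_2$ from those of $K_1$.
\end{proof}

\begin{lemma}\label{lem:guess}
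There is an absolute constant $\rho>0$ such that the following holds. If $C\in\cC^*$ has $|Z_C|\le|C|/250$ and $u$ is an inlier of $C$, then with probability at least $\rho$ the set returned by $\textsc{Guess}(u)$ satisfies $K_2\triangle C\subseteq Z_C$.
\end{lemma}
\begin{proof}
Let $c=|C|$. Cohesion gives $|N(u)\cap C|>c/2$, so $c<2d$. Every inlier $v$ of $C$, including $u$, has $d(v)\le1.6c$ and is therefore light.

\emph{The set $U$ contains most of $C$.} Let $Y$ be the set of inliers of $C$ outside $U$. It is disjoint from $N(u)$. A vertex of $Y$ has at most $d/1000+|Z_C|\le0.0056c$ neighbours in $N(u)\cap C$. The rest of $C\setminus Y$ has at most $c/2-|Y|$ vertices. If $Y\ne\emptyset$, cohesion gives
\[
(c-|Y|)/2\le0.0056c+c/2-|Y|,
\]
so $|Y|\le0.0112c$. Thus the set $C'$ of inliers of $C$ that lie in $U$ has size at least $0.98c$.

With probability at least $7000^{-s}/160$, all the $u_i$ lie in $C'$ and $0.98c\le k\le c$. Condition on this event and on $k$. The $u_i$ are then independent and uniform in $C'$.

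\emph{Accurate estimates classify correctly.} Let $v\notin Z_C$, and let $y$ be within $0.07c$ of $|N(v)\cap C|$. If $v\in C$, then $g_C(v)\ge0.42c$, so $2y-d(v)\ge0.28c>k/4$. If $v\notin C$, then $g_C(v)<0.1c$, so $2y-d(v)<0.24c<k/4$.

\emph{Most estimates are accurate.} We have $\E[x(v)]=k|N(v)\cap C'|/|C'|$. This is within $0.02c$ of $|N(v)\cap C'|$, and so within $0.04c$ of $|N(v)\cap C|$. Furthermore,
\[
\sum_{v\in V}\operatorname{Var}[x(v)]\le\frac{k^2}{s|C'|}\sum_{v\in V}|N(v)\cap C'|=\frac{k^2}{s|C'|}\sum_{w\in C'}d(w)\le\frac{1.6c^3}{s}.
\]
By Chebyshev's inequality, the expected number of vertices with $|x(v)-\E[x(v)]|>0.03c$ is at most $1.6c/(0.0009s)\le0.03c$. With probability at least $1/2$ there are at most $0.06c$ of them, and then $|K_1\triangle C|\le0.06c+|Z_C|\le0.07c$. In that case $|N(v)\cap K_1|$ is within $0.07c$ of $|N(v)\cap C|$ for \emph{every} $v$, so $K_2\triangle C\subseteq Z_C$.
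\end{proof}

To build $\cL$ we run $T=\lceil5\rho^{-1}\ln n\rceil$ rounds. In each round, every vertex $u$ independently with probability $1/d(u)$ adds $\textsc{Guess}(u)$ to $\cL$.

\begin{theorem}\label{thm:list}
The list $\cL$ has $O(n\log n)$ sets, their expected total size is $O(n\log n)$, and it is built in expected time $O((n+m)\log n)$. With probability at least $1-n^{-2}$, for every $C\in\cC^*$ with $|Z_C|\le|C|/250$ it contains a set $K$ with $K\triangle C\subseteq Z_C$. A list that always contains such sets can be built in deterministic polynomial time.
\end{theorem}
\begin{proof}
The bounds on size and time follow from Lemma~\ref{lem:guess-time}. Such a cluster $C$ has at least $0.996|C|$ inliers, and in each round each of them succeeds with probability at least $\rho/(1.6|C|)$. So $C$ is missed with probability at most $e^{-0.6\rho T}\le n^{-3}$, and we take a union bound. For the deterministic list, run $\textsc{Guess}$ with all $O(n^{s+2})$ choices of $u,k,u_1,\dots,u_s$.
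\end{proof}

\section{Choosing among good clusters}\label{sec:choose}
Let $\eps=\es-\gamma$ be as in Theorem~\ref{thm:robust}, so that $0<\gamma<0.08$. Call $C\in\cC^*$ \emph{clean} if $|Z_C|\le\gamma|C|/20$. This implies $|Z_C|\le|C|/250$. We assume that $\cL$ contains the sets promised by Theorem~\ref{thm:list}. Note that after the loop in Algorithm~\ref{alg:main}, every set of $\cL$ is $\es$-good.

\begin{lemma}\label{lem:survive}
For every clean $C$ there is a set $K_C\in\cF$ with $K_C\triangle C\subseteq Z_C$, and these sets are pairwise disjoint.
\end{lemma}
\begin{proof}
Let $c=|C|$ and $\delta=\gamma/20$, and take $K\in\cL$ with $K\triangle C\subseteq Z_C$. As long as this inclusion holds, every inlier $v$ of $C$ has
\[
|N(v)\triangle K|\le(\eps+\delta)c\le\es(1-\delta)c\le\es|K|.
\]
All other vertices of $K$ lie in $Z_C$. So the loop removes only vertices of $Z_C$, which preserves the inclusion. Let $K_C$ be the resulting set.

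Let $D$ be an $\es$-good set meeting $K_C$. A common vertex gives $|K_C\triangle D|\le\es(|K_C|+|D|)$, so $|K_C\cap D|\ge(1-\es)|K_C|/2>|Z_C|$. Hence $D$ contains an inlier of $C$, and Lemma~\ref{lem:overlap} applies. Adding a vertex to a set $K$, or removing one, changes $|K\cap D|-|K|/3$ by at most $1$. Therefore
\[
|K_C\cap D|-|K_C|/3\ \ge\ |C\cap D|-c/3-\delta c\ \ge\ (2\gamma/5-\delta)c\ >\ 0,
\]
and $K_C\in\cF$.

Finally, each $v\in K_C$ has $|N(v)\triangle C|\le\es(1+\delta)c+\delta c<c$. Thus $g_C(v)>0$, which holds for at most one $C\in\cC^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
If a set $K$ meets three pairwise disjoint sets, one of them contains at most a third of $K$. So the intersection graph of $\cF$ is claw-free. After we discard the sets of non-positive gain, Theorem~\ref{thm:claw} finds disjoint sets of maximum total gain.

By Lemma~\ref{lem:survive}, this total is at least $\sum_{C\text{ clean}}\gain(K_C)$. For a clean $C$,
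\[
\gain(C)-\gain(K_C)\le|C\triangle K_C|\cdot|C\cup K_C|\le2|C||Z_C|.
\]
For any other $C\in\cC^*$ we have $\gain(C)\le|C|^2/2\le10|C||Z_C|/\gamma$. By \eqref{eq:cost} and Lemma~\ref{lem:exceptional}, the cost of the output is at most
\[
\opt+\frac{10}{\gamma}\sum_{C\in\cC^*}|C||Z_C|\le\opt+\frac{120}{\gamma}\out_\eps(\cC^*).
\]

With an adjacency matrix, the loop spends time $O(|K|^2)\le O(n|K|)$ on a set $K$. All pairwise intersection sizes are found in time $O(|\cL|\sum_{K\in\cL}|K|)$. By Theorem~\ref{thm:list}, these steps take expected time $O(n^2\log^2n)$. Theorem~\ref{thm:claw} with $N=O(n\log n)$ takes time $O(n^2\log^3n)$. With the deterministic list, every step is deterministic and polynomial.
\end{proof}

\section{Approximation above the threshold}\label{sec:above}
We now prove Theorem~\ref{thm:above}. Let $\eps=\es+\eta$, which we may take to be rational by increasing $\eta$ slightly. Let $\eta_0$ be a sufficiently small absolute constant, with $\es+\eta_0\le0.58$. For $\eta>\eta_0$ the $4$-approximation of \cite{CGW05} has ratio $1+O(\eta)$, so assume $\eta\le\eta_0$.

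Let $\cC^*$ be optimal and $\eps$-good. By Lemma~\ref{lem:exceptional} every $Z_C$ is empty. So the deterministic list $\cL$ of Theorem~\ref{thm:list} contains every cluster of $\cC^*$. Remove duplicates, and call a nonempty $K\in\cL$ \emph{admissible} if
\begin{enumerate}
\item[(A1)] $K$ is $\eps$-good;
\item[(A2)] $|N(v)\cap K|\le\frac{\eps}{1+\eps}d(v)$ for all $v\notin K$;
\item[(A3)] $\sigma(K\cap D,K\setminus D)\ge0$ for all $D\in\cL$.
\end{enumerate}
The clusters of $\cC^*$ are admissible. To see (A2), let $v\in C'\in\cC^*$ and $i=|N(v)\cap C'|$. Goodness gives $d(v)-i\le i-(1-\eps)|C'|\le\eps i$, so $d(v)-i\le\frac{\eps}{1+\eps}d(v)$.

A \emph{claw} consists of an admissible set $C$, its \emph{centre}, and three pairwise disjoint admissible sets $D_1,D_2,D_3$ that meet $C$. Its \emph{pieces} are the sets $P_i=C\cap D_i$.

\begin{lemma}\label{lem:shape}
In a claw, measure sizes in units of $|C|/3$. Then $|P_i|=1\pm O(\eta)$ and $|D_i|=\sqrt3\pm O(\eta)$, and the vertices of $P_i$ have on average $1\pm O(\eta)$ neighbours in $C\setminus P_i$.
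\end{lemma}
\begin{proof}
Let $p=|P_i|$, and let $a$ be the average in question. As in Lemma~\ref{lem:overlap}, (A1) and (A3) give
\[
2p\ge(1-\eps)(3+|D_i|),\qquad(3-p)/2\le a\le\eps|D_i|.
\]
Eliminating $|D_i|$ yields $p\ge3(1-\eps)(1+2\eps)/(1+3\eps)=1-O(\eta)$. The three pieces are disjoint, so $p=1\pm O(\eta)$. The first inequality now gives $|D_i|\le\sqrt3+O(\eta)$. The second then gives $|D_i|\ge\sqrt3-O(\eta)$ and $a=1\pm O(\eta)$.
\end{proof}

This shape leaves no room for further sets. The proof is a case analysis, which we defer to Appendix~\ref{app:rigid}.

\begin{lemma}\label{lem:rigid}
If $\eta_0$ is small enough, the only admissible sets that meet the centre $C$ of a claw are $C,D_1,D_2,D_3$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
By Lemma~\ref{lem:rigid} each centre belongs to one claw. By Lemma~\ref{lem:shape} all other admissible sets meeting it are smaller, so distinct centres are disjoint. Form $\cF$ from the admissible sets by replacing each centre with its three pieces.

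We claim that the intersection graph of $\cF$ is claw-free. A piece $P_i$ has only the neighbour $D_i$. Suppose that some other $D\in\cF$ meets three pairwise disjoint sets of $\cF$. Replace each piece among the three by its centre. These centres are distinct, since $D$ meets at most one piece of any claw. If $C$ is one of them, with $D=D_i$, then $C$ is also disjoint from the sets that were not replaced. Indeed, those sets meet $D_i$ and differ from it, so they are not among $D_1,D_2,D_3$. Thus $D$ meets three disjoint admissible sets and is a centre, a contradiction.

We use Theorem~\ref{thm:claw} to choose disjoint sets of $\cF$ with maximum gain, and make all other vertices singletons. One possible choice is $\cC^*$ with each centre replaced by its pieces. By Lemma~\ref{lem:shape}, $\sigma(P_i,C\setminus P_i)=O(\eta)|C|^2$, and only $O(\eta)|C|$ vertices of $C$ lie in no piece. So the replacement loses gain $O(\eta)|C|^2$. The same lemma shows that $C$ contains $\Omega(|C|^2)$ non-adjacent pairs, all of which are paid for by $\cC^*$. The total loss is therefore $O(\eta)\opt$.
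\end{proof}

\section{Hardness above the threshold}\label{sec:hard}
We build graphs from disjoint cliques, called \emph{blocks}. Fix an odd integer $q\ge13$. Each pair of blocks is \emph{complete} (all edges present), \emph{empty} (no edges), or \emph{mixed}. A block is in at most three mixed pairs, and if it is in any, its size is a multiple of $q^3$.

The vertices of such a block get labels in $\mathbb Z_q^3$, each label being used equally often. The block assigns a different coordinate to each of its mixed pairs. In a mixed pair $\{P,Q\}$, we join $u\in P$ and $v\in Q$ when their assigned coordinates sum to an element of a fixed set $R\subseteq\mathbb Z_q$. The pair is \emph{positive} if $|R|=(q+1)/2$ and \emph{negative} if $|R|=(q-1)/2$. Each vertex is then adjacent to a fraction $(1\pm1/q)/2$ of the other block, and $\sigma(P,Q)=\pm|P||Q|/q$.

\begin{lemma}\label{lem:blocks}
Such a graph has an optimal clustering that splits no block.
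\end{lemma}
\begin{proof}
Take an optimal clustering $\cC$. In each block independently, choose a uniform vertex and move the whole block to its cluster. We show that the expected gain does not decrease.

For a block $P$ and $C\in\cC$, let $x_{PC}=|P\cap C|/|P|$, and define $f_{PC}=\mathbf 1_C-x_{PC}$ on $P$. Let $\|f\|^2$ denote the mean of $f^2$. The gain inside $P$ increases by
\[
\frac{|P|^2}{2}\sum_Cx_{PC}(1-x_{PC})=\frac{|P|^2}{2}\sum_C\|f_{PC}\|^2.
\]
The gain on a complete or empty pair is unchanged in expectation. A mixed pair $\{P,Q\}$ is biregular, so its gain decreases in expectation by
\[
|P||Q|\sum_C\E_{u\in P,\,v\in Q}\big[\sigma(u,v)f_{PC}(u)f_{QC}(v)\big].
\]
Here $\sigma(u,v)$ depends only on the two assigned coordinates. So we may replace $f_{PC}$ by its conditional expectation $f_{PC}^Q$ given the coordinate assigned to this pair, and likewise for $f_{QC}$. As $|\sigma|=1$, the decrease is at most
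\[
\sum_C|P||Q|\,\|f_{PC}^Q\|\,\|f_{QC}^P\|\le\sum_C\Big(\frac{|P|^2}{2}\|f_{PC}^Q\|^2+\frac{|Q|^2}{2}\|f_{QC}^P\|^2\Big).
\]
The coordinates are independent and $f_{PC}$ has mean zero. Hence the $f_{PC}^Q$ for different $Q$ are projections of $f_{PC}$ onto orthogonal subspaces, and $\sum_Q\|f_{PC}^Q\|^2\le\|f_{PC}\|^2$. The increases therefore cover the decreases.
\end{proof}

\paragraph{The reduction.} Take an instance $\cS$ of Theorem~\ref{thm:3dm}. Let $t=q^3$ and $w=\lceil(\sqrt3-1)t\rceil$, and note that $w+3t/q<t<2w$. Each element $x$ has a \emph{hub} block $H_x$ of size $2t$. Each incidence $x\in S\in\cS$ has a \emph{wire} block $W_{xS}$ of size $w$ and two \emph{port} blocks $A_{xS},B_{xS}$ of size $t$. The blocks are joined as follows.
\begin{itemize}
\item The wire $W_{xS}$ is complete to its ports $A_{xS}$ and $B_{xS}$.
\item For each $S$, any two of the three ports $A_{xS}$ form a positive mixed pair.
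\item The port $B_{xS}$ and the hub $H_x$ form a positive mixed pair.
\end{itemize}
All other pairs are empty. The graph has maximum degree $O(t)$ and $O(rt^2)$ edges. Let $\Gamma$ be the total gain of the blocks plus $3|\cS|(tw+t^2/q)$.

\begin{lemma}\label{lem:sound}
Every clustering has total gain at most $\Gamma+\frac32(r+\nu)t^2/q$.
\end{lemma}
\begin{proof}
Take an optimal clustering that splits no block. Its clusters are cohesive.

For a port or hub $P$, the positive values $\sigma(P,Q)$ sum to at most $|P|(w+3t/q)<|P|t$. So two ports or hubs that form an empty pair lie in different clusters. In particular, this holds for the two ports of a wire.

Consider the cluster of a wire $W$. It contains at most one port of $W$, and all its other blocks are empty to $W$. By cohesion these blocks have total size at most $t<2w$, so there is at most one. But such a block $Q$ would have $\sigma$-value at most $|Q|(t/q-w)<0$ towards the rest of the cluster. Hence $W$ is alone or with just one of its ports. It is not alone, since moving a port to it would gain at least $tw-2t^2/q>0$. So each of the $3|\cS|$ wires contributes exactly $tw$, and no cluster contains an empty pair.

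Let $j_S$ be the number of $x\in S$ for which $B_{xS}$ is with $H_x$. For these $x$, the port $A_{xS}$ is with its wire. In units of $t^2/q$, the mixed pairs at the ports of $S$ thus contribute at most $\binom{3-j_S}{2}+2j_S$. This is $3,3,4,6$ for $j_S=0,1,2,3$. If $n_j$ triples have $j_S=j$, the total gain is at most $\Gamma+(n_2+3n_3)t^2/q$.

Each hub is with at most one port, so $2n_2+3n_3\le3r$ and $n_3\le\nu$. It follows that
\begin{equation}\label{eq:count}
n_2+3n_3\le\tfrac32(r+\nu),
\end{equation}
which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\nu=r$, there is a $(1+1/q)\es$-good clustering with total gain $\Gamma+3rt^2/q$.
\end{lemma}
\begin{proof}
Fix $r$ disjoint triples. For each chosen $S$ and each $x\in S$, form the clusters $A_{xS}\cup W_{xS}$ and $B_{xS}\cup H_x$. For every other $S$, form the cluster $\bigcup_{x\in S}A_{xS}$ and the three clusters $W_{xS}\cup B_{xS}$. The gain is as claimed. The disagreements of each vertex are bounded in the table, and the lemma follows from $t+w\ge\sqrt3\,t$.
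\begin{center}
\begin{tabular}{|l|c|c|}\hline
Vertex in & Cluster size & Disagreements\\\hline
a wire & $t+w$ & $t$\\
a port that is with its wire & $t+w$ & $(1+1/q)t$\\
any other port & $3t$ & $(1-1/q)t+w\le\sqrt3\,t$\\
a hub & $3t$ & at most $(3+1/q)t/2\le\sqrt3\,t$\\\hline
\end{tabular}
\end{center}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $q$ be the least odd integer with $q\ge\max\{13,1/(\eps-\es)\}$, and let $M=m-\Gamma-3rt^2/q$. If $\nu=r$, the clustering of Lemma~\ref{lem:complete} is $\eps$-good and has cost $M$, and by Lemma~\ref{lem:sound} it is optimal. If $\nu\le(1-\delta_0)r$, every clustering costs at least $M+\frac32\delta_0rt^2/q$.

We have $M=O(rt^2)$ and $1/q=\Omega(\eps-\es)$. So for a small enough absolute constant $\kappa_2$, the second cost exceeds $(1+\kappa_2(\eps-\es))M$. Given an algorithm with this ratio on the promised graphs, we run it for its polynomial time bound. It returns a clustering of cost at most $(1+\kappa_2(\eps-\es))M$ in the first case and cannot do so in the second.
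\end{proof}

\section{Weaker promises}\label{sec:other}
We first find how good a single cluster must be to be kept together, whatever the rest of the graph looks like.

\begin{lemma}\label{lem:quarter}
Let $K$ be $\eps$-good with $\eps\le1/4$, and let $\cC$ be a clustering that splits $K$. By moving only vertices of $K$, we can bring $K$ into one cluster without increasing the cost. If $\eps<1/4$, the cost strictly decreases.
\end{lemma}
\begin{proof}
Let $A$ be a largest part into which $\cC$ splits $K$, and let $X$ be the rest of the cluster containing $A$. Put $B=K\setminus A$, and let $a,b,k$ be the sizes of $A,B,K$. Let $\Delta_1$ be the increase in gain from making $K$ a cluster, and $\Delta_2$ that from making $K\cup X$ a cluster.

If $a\le k/2$, then $\cC$ separates at least $k^2/4$ pairs of $K$, and so
\[
\Delta_1\ge k^2/4-\sum_{v\in K}|N(v)\triangle K|\ge(1/4-\eps)k^2.
\]

Now let $a>b$, and let $M$ count the non-adjacent pairs between $A$ and $B$. Goodness at $B$ shows that $M$, the number of non-adjacent pairs inside $B$, and $e(B,V\setminus K)$ sum to at most $\eps kb$. With $T=ab-M-\eps kb$, we get $\Delta_1\ge T-\sigma(A,X)$ and $\Delta_2\ge T-b|X|$. Goodness at $A$ gives $e(A,X)\le\eps ka-M$. Using also $M\le\eps kb$,
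\begin{align*}
b\Delta_1+a\Delta_2&\ge kT-2b\,e(A,X)\\
&\ge kab-\eps kb(k+2a)-(a-b)M\ \ge\ (1-4\eps)kab.
\end{align*}
So one of the two moves has the required effect.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
(a) Let $\mathcal K$ be a $1/4$-good clustering. Start from an optimal clustering and apply Lemma~\ref{lem:quarter} to each cluster of $\mathcal K$ in turn. We obtain an optimal clustering whose clusters are unions of clusters of $\mathcal K$. Suppose that one of them, $C$, contains at least two, and let $K$ be the smallest. Then $e(K,C\setminus K)\le|K|^2/4<|K||C\setminus K|/2$, contradicting cohesion. So $\mathcal K$ is optimal, and Theorem~\ref{thm:main} applies.

For $\eps>1/4$, choose an odd $q\ge13$ with $(1+1/q)/4\le\eps$. Given a graph $F$ on $z$ vertices, regard each vertex as a block. Add blocks $A,B$ of size $t=q^3z$ that form a negative mixed pair and are complete to $F$. The single cluster $V$ is then $\eps$-good. Take an optimal clustering that splits no block. It separates $A$ from $B$, since $t/q>z$. It puts every vertex of $F$ with $A$ or with $B$, since $t>z$. Both choices gain $t$, so $\opt$ is a known constant plus the least cost of clustering $F$ into at most two clusters. This is NP-hard to compute by Theorem~\ref{thm:two}. The example also shows that Lemma~\ref{lem:quarter} fails for every $\eps>1/4$.

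(b) Take an instance of Theorem~\ref{thm:3dm} and an integer $t\ge\max\{7,12/\eps\}$. Create a block $H_S$ of size $t$ for each triple, and a one-vertex block for each element. Make $x$ complete to $H_S$ when $x\in S$, and join two elements when they share a triple. An element is then adjacent to at most six other elements.

Take an optimal clustering that splits no block. Since $t\ge7$, cohesion shows that the cluster of $H_S$ contains no other $H_{S'}$ and no element outside $S$. Also, each element is with some $H_S$, as otherwise moving it to one would gain at least $t-6$. In each cluster the disagreements of the vertices sum to at most $3t+3(2t+6)\le\eps t^2$, so the promise holds.

If $n_j$ clusters contain $j$ elements, the gain is a known constant plus $n_2+3n_3$. The bound \eqref{eq:count} holds as before, and the value $3r$ is attained when $\nu=r$. The two cases of Theorem~\ref{thm:3dm} thus differ in cost by at least $\frac32\delta_0r$, while $\opt=O(tr)$.
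\end{proof}

\appendix
\section{Missing Proofs in Section~\ref{sec:above}}
\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
Suppose that the lemma fails. Then there is a sequence of claws with $\eta\to0$, each with a further admissible set $K$ that meets $C$. We measure sizes in units of $|C|/3$, and numbers of edges in the square of this unit.

A common vertex gives $2|K\cap C|\ge(1-\eps)(|K|+|C|)$. So $|K|$ is bounded and $|K\cap C|$ is bounded away from $0$. Pass to a subsequence on which the following limits exist:
\[
k=\lim|K|,\qquad x_i=\lim|K\cap P_i|,\qquad y_i=\lim|K\cap(D_i\setminus C)|.
\]
Put $X=x_1+x_2+x_3=\lim|K\cap C|>0$. From now on we omit terms that tend to $0$. By (A1), all vertices of $C$, $K$ and the $D_i$ have bounded degree in our unit, so a set of vanishing size has a vanishing number of edges.

Distinct admissible sets are far apart. Indeed, if $v\in K'\setminus K''$, then $g_{K'}(v)\ge(1-\eps)|K'|$ by (A1) and $g_{K''}(v)<0$ by (A2). Hence $|K'\triangle K''|\ge(1-\eps)|K'|/2$. It therefore suffices to show that $|K\triangle C|$ or some $|K\triangle D_i|$ tends to $0$.

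\paragraph{Typical vertices.} A vertex of $D_i$ has $|N(v)\triangle D_i|\le\es\sqrt3=1$. By Lemma~\ref{lem:shape}, the vertices of $P_i$ use all of this allowance, on average, on neighbours in $C\setminus P_i$. By Markov's inequality, almost every vertex of $P_i$ is thus adjacent to all of $D_i$, to a set of size $1$ in $C\setminus P_i$, and to nothing else. Any two of the three numbers $e(P_i,P_j)$ sum to $1$, so
\begin{equation}\label{eq:half}
e(P_i,P_j)=1/2\qquad(i\ne j).
\end{equation}

It also follows that almost every $v\in D_i\setminus C$ is adjacent to all of $P_i$. For such a vertex, (A2) for $C$ and (A1) for $D_i$ give
\[
1+\sqrt3\le(1+\sqrt3)|N(v)\cap C|\le d(v)\le1+\sqrt3-2|D_i\setminus N(v)|.
\]
So $v$ is adjacent to all of $D_i$ and to nothing in $C\setminus P_i$. We call the vertices of these two kinds \emph{typical}. All of them have degree $1+\sqrt3$.

\paragraph{Constraints on $K$.} By (A1), a typical vertex of $K$ has at least
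\[
\varphi=\frac{1+\sqrt3+(1-\es)k}{2}=2+\frac{1-\es}{2}(k-3)
\]
neighbours in $K$. Such a vertex exists because $X>0$, so $\varphi\le k$. This gives $k\ge\sqrt3$ and $\varphi\ge\sqrt3$, with $\varphi=\sqrt3$ only if $k=\sqrt3$. Counting the possible neighbours in $K$ of the two kinds of typical vertices, we get
\begin{align}
\varphi&\le x_i+y_i+\min\{1,X-x_i\}&&\text{if }x_i>0,\label{eq:inner}\\
\varphi&\le k-(X-x_i)&&\text{if }y_i>0.\label{eq:outer}
\end{align}
Applying (A3) to the cut $(K\cap C,K\setminus C)$ gives
\begin{equation}\label{eq:cut}
X(k-X)/2\le x_1y_1+x_2y_2+x_3y_3.
\end{equation}

Call $i$ \emph{full} if $x_i+y_i=\sqrt3$. We claim that if $x_i>0$ and $y_i>0$, then $i$ is full. Otherwise $D_i\setminus K$ contains a typical vertex, and (A2) for $K$ gives $x_i+y_i\le1$. Then \eqref{eq:inner} gives $\varphi\le2$, that is, $k\le3$. Adding \eqref{eq:inner} and \eqref{eq:outer} gives $2\varphi\le k+1$, that is, $k\ge3$. So $k=3$ and $\varphi=2$, and the two inequalities force $x_i+y_i=1$ and $X-x_i=1$. Now $1\le X\le2$, so the left side of \eqref{eq:cut} is at least $1$. The right side is at most $1/4+(\sqrt3-1)<1$. This contradiction proves the claim.

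Let $J=\{i:x_i>0\}$, and let $f$ be the number of full indices. By the claim and \eqref{eq:inner}, an index $i\in J$ that is not full has $y_i=0$ and $x_i\ge\varphi-1\ge\sqrt3-1$. Moreover, \eqref{eq:cut} gives
\begin{equation}\label{eq:cut2}
X(k-X)/2\le f(\sqrt3-1)\le k-X.
\end{equation}

\paragraph{Case $|J|=1$.} Say $J=\{1\}$. By \eqref{eq:inner}, $\sqrt3\le\varphi\le x_1+y_1\le\sqrt3$. So $k=x_1+y_1=\sqrt3$, and $|K\triangle D_1|\to0$.

\paragraph{Case $|J|=2$.} Say $J=\{1,2\}$. Suppose that $1$ is not full, so that $y_1=0$ and $x_1\in[\sqrt3-1,1]$. Each typical vertex of $K\cap P_1$ then has at least $\varphi-x_1$ neighbours in $P_2$. Hence $e(P_1,P_2)\ge x_1(\sqrt3-x_1)\ge\sqrt3-1$, contradicting \eqref{eq:half}.

So $1$ is full, and by symmetry $2$ is full. Then $X=2$, and \eqref{eq:cut2} gives $k=2\sqrt3$. Thus $K$ is $D_1\cup D_2$ in the limit. But $e(D_1,D_2)\le1/2+(\sqrt3-1)^2<3/2=|D_1||D_2|/2$, contradicting (A3) for the cut $(K\cap D_1,K\setminus D_1)$. This case cannot occur.

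\paragraph{Case $|J|=3$.} Now $X\ge3(\sqrt3-1)>2$, so \eqref{eq:cut2} forces $k=X$ and $f=0$. Applying \eqref{eq:inner} to the smallest $x_i$ gives $\varphi\le k/3+1=2+(k-3)/3$. Since $(1-\es)/2<1/3$, this means that $k\ge3$. So $k=X=3$, and $|K\triangle C|\to0$. \qed

\end{document}
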